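# A note about the memory of near-optimal strategies in Influence Diagrams

Claude

*Autonomous unpublished manuscript*

The criterion of Fagiuoli and Zaffalon tells which past observations a decision can ignore. It does not tell how much of the others must be remembered. We determine the worst-case number of memory states, up to a constant factor, for stage-dependent strategies that lose at most a small amount $\varepsilon$ of a utility normalized to $[0,1]$. Suppose first that a fixed set of sensors is read $n\ge2$ times over a fixed network of hidden variables that do not change. Then the answer is $\Theta((n/\varepsilon)^{d/2})$, where the integer $d$ is computed from the reduced graph and the numbers of hidden states. The worst case is taken over the tables and over the state spaces of sensors and decisions. For general no-forgetting diagrams whose past and future are separated by $k$ observed and $S$ hidden states, the worst case is $\Theta(k(n/\varepsilon)^{(S-1)/2})$, with constants depending on $S$. For $k=1$ this order is already attained by time-homogeneous partially observable Markov decision processes. The lower bounds rest on a singular integral estimate for the heat equation.

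Key words: Decision theory, Influence diagrams, Redundancy, Memory, Strategy graphs

## 1 Introduction

In an influence diagram (ID) with the no-forgetting property, a decision may depend on the whole past, so its table grows exponentially with the number of stages. Fagiuoli and Zaffalon [10] used d-separation to delete informative arcs without changing the optimal value. Related criteria appear in [14,16], and completeness for chance observations in soluble diagrams is proved in [18]. The aim of [10] was to say what has to be known when a decision is taken, and its closing section notes that strategies can remain enormous after the reduction. We address this remaining question.

We show that $\frac d2\log_2(n/\varepsilon)+O(1)$ bits of memory suffice for an $\varepsilon$-optimal strategy over $n$ stages, and that for small $\varepsilon$ this many are necessary in the worst case. For diagrams that repeat a set of sensors over a static hidden network, $d$ is given by a formula on the reduced graph, and the result holds for every such graph (Theorem 10). For the class of all diagrams with a hidden separator of $S$ states, $d=S-1$ (Theorem 11). The same holds for partially observable Markov decision processes (POMDPs) with $S$ states (Corollary 12). The $O(1)$ term depends on the graph and its hidden state spaces, or on $S$. The hard tables depend on $n$ and $\varepsilon$.

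The upper bounds combine known tools: the linear representation of plans [17], the approximation of convex sets in [5,9], and smooth parametrization [6,12]. The separators are a variant of those used by Altabaa and Yang [2] to bound the rank of a decision process. Pruning also underlies the approximation scheme of [15] for limited memory diagrams. Gaubert, McEneaney and Qu [11] identify the order $\varepsilon^{-d/2}$ for approximating a single value function by a maximum of basis functions.

The main contribution is the lower bound, which holds for every way of encoding the past. The closest earlier results are the following.

- Yang, Grover and Kar [20] prove that distortion accumulates when a sum of Gaussian variables is repeatedly compressed, and we use a form of their identity. With our normalization, their rate bound has a correction of order $n\varepsilon$ per stage, so it is sharp only when $\varepsilon=O(1/n)$.
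- For the coin problem, Braverman, Garg and Woodruff [3] determine the number of bits up to a constant factor, also for several coins. Braverman, Garg and Zamir [4] find the bias at which polynomial width becomes necessary. Gaussian testing between two hypotheses is considered in [19]. We claim no priority for the case $d=1$ with $\varepsilon$ fixed.
- Lower bounds for POMDP controllers based on Fano's inequality are given in [13].

To our knowledge, the number of bits had not been determined up to an additive constant in every dimension, uniformly in $n$ and $\varepsilon$. The key step adapts an idea from geometric measure theory [1,8]: a weak-type estimate prevents an approximate solution of a differential equation from concentrating on a small set.

Section 2 fixes the model, and Section 3 describes the redundancy that survives arc removal. Section 4 gives the graphical criteria and the theorems. Section 5 works out an example, and Section 6 discusses the scope of the results. The lemmas are proved in the Appendix.

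## 2 A formal description of diagrams and strategies

We write $\pi(i)$ for the parents of a node $i$, $X_i$ for its variable and $\Omega_i$ for its finite state space. The notation extends to sets of nodes, with $|\Omega_\emptyset|=1$. A node without children is *barren*.

**Definition 1** *An **influence diagram** is a directed acyclic graph $G$ with chance nodes, decision nodes $D_1,\dots,D_n$ and barren value nodes, such that:*

- *each chance node has a table of probabilities conditional on its parents;*
- *$\pi(D_1)=O_1$ and $\pi(D_t)=\pi(D_{t-1})\cup\{D_{t-1}\}\cup O_t$, for disjoint sets $O_t$ of chance nodes;*
- *each value node is a nonnegative function of its parents, and the maxima of these functions add up to at most $1$.*

The utility is the sum of the value nodes. A strategy chooses each decision as a function of its parents. It is *$\varepsilon$-optimal* if its expected utility is within $\varepsilon$ of the maximum.

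Let $G^\circ$ be $G$ without the arcs entering decisions. Let $P^\circ$ be the Bayesian network on $G^\circ$ in which the decisions are independent and uniform. A *history* at stage $t$ is a state $x$ of $\pi(D_t)$ with $P^\circ[x]>0$. Given $x$, the nodes that do not descend from $D_t$ have the same distribution under $P^\circ$ as under any strategy that can produce $x$.

**Definition 2** *A **strategy graph** consists of finite sets $Q_0,\dots,Q_n$, with $Q_0=\{q_0\}$, and maps $g_t,f_t$ that operate by*
$$q_t=g_t(q_{t-1},X_{O_t})\in Q_t,\qquad X_{D_t}=f_t(q_t).$$
*Its **width** is $\max_t|Q_t|$ and its **size** is $\sum_{t=1}^n|Q_t|$.*

Every strategy has such a representation, and $q_t$ is everything that is remembered when $D_t$ is taken. Randomized maps give no advantage, since the random choices can be fixed at their best values.

**Definition 3** *A **scheme** is a directed acyclic graph on $H\cup J\cup\{v\}$, in which $v$ and the **sensors** $j\in J$ are barren, together with a state space of at least two states for each **hidden node** $i\in H$. An **$n$-stage instance** of the scheme is an ID that contains the network on $H$ once and, for each $t\le n$:*

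- *a copy $j_t$ of each sensor, with parents $\pi(j)$ and, if $t>1$, $D_{t-1}$;*
- *a decision $D_t$, with $O_t=\{j_t:j\in J\}$;*
- *a value node $v_t$, with parents $\pi(v)\cup\{D_t\}$.*

*The tables, the value functions and the state spaces of sensors and decisions are arbitrary, subject to Definition 1.*

Schemes describe sequential diagnosis and experimental design: the decisions select tests and earn rewards, while the unknown state stays fixed.

## 3 Redundancy after the removal of arcs

Take one binary hidden node, which is a parent of $v$ and of one binary sensor. No reading is d-separated from $v_n$ by the others. The reduction of [10] therefore leaves all $n$ readings as parents of $D_n$, whose table has at least $2^n$ rows.

Much of this table is still redundant, because the readings matter only through the sum of their log-likelihood ratios. When the sensor tables vary with the stage, that sum can take $2^n$ values, so a small strategy graph must approximate it. Doing this at one stage is cheap: the proof of Lemma 6 shows that $O(\varepsilon^{-1/2})$ states suffice there, whatever $n$ is.

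A small strategy graph, however, must compress at every stage. The question is whether a clever encoding can keep the $n$ losses from adding up. No argument about a single cut of the diagram can settle this. We show that, in the worst case, no encoding improves on stage-by-stage pruning by more than a constant factor.

## 4 Graphical identification of the required memory

We use two graphical notions. The first applies to any diagram.

**Definition 4** *Let $F_t$ consist of $D_t,\dots,D_n$, the nodes of $O_{t+1},\dots,O_n$, and the value nodes that descend from $D_t$ in $G$. An **interface** at stage $t$ is a pair $(K_t,H_t)$ such that $K_t\subseteq\pi(D_t)$, $H_t$ is a set of chance nodes outside $\pi(D_t)$ that do not descend from $D_t$ in $G$, and*
$$\pi(D_t)\setminus K_t\ \underset{K_t\cup H_t}{\perp}\ F_t\setminus H_t\qquad\text{in }G^\circ,$$
*where $\perp$ denotes d-separation. The diagram has **type** $(k,S)$ if every stage has an interface with $|\Omega_{K_t}|\le k$ and $|\Omega_{H_t}|\le S$.*

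A POMDP with $S$ states has type $(1,S)$, with the current state as $H_t$.

**Definition 5** *Delete from a scheme the hidden nodes with no descendant in $J\cup\{v\}$. The **core** is the connected component of $v$ in the remaining graph, with directions ignored. Let $\Delta$ be the family of nonempty sets $A$ such that $A\subseteq\pi(j)$ for some sensor $j$ of the core. The **dimension** of the scheme is*
$$d=\sum_{A\in\Delta}\ \prod_{i\in A}\bigl(|\Omega_i|-1\bigr).\tag{1}$$

By the moral graph form of d-separation, $j_t$ is separated from $v_n$ by $D_n$ and its other parents exactly when $j$ is outside the core. Thus the core sensors are those that the criterion of [10] keeps at $D_n$.

We need some notation for a scheme with $d\ge1$. Let $W$ be the set of parents of core sensors, and fix $\theta_0\in\Omega_W$. Let $\mathcal L$ be the space of functions on $\Omega_W$ that vanish at $\theta_0$ and have the form $\sum_jx_j(\theta_{\pi(j)})$, with $j$ ranging over the core sensors. The products $\prod_{i\in A}1[\theta_i=s_i]$, with $A\in\Delta$ and $s_i\ne\theta_{0,i}$, form a basis of $\mathcal L$. Hence $\dim\mathcal L=d$.

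The theorems rely on four lemmas, whose proofs are in the Appendix. A *chart of dimension $d$* is a $C^2$ map on the open or closed unit cube of $\mathbb R^d$ whose first and second partial derivatives are bounded by $1$ in every coordinate.

**Lemma 6** *Suppose that every stage of a diagram has an interface with $|\Omega_{K_t}|\le k$ and $|\Omega_{H_t}|\le S$. Suppose also that, at each stage, the distributions of $X_{H_t}$ given the histories lie in the images of $r$ charts of dimension $d$. Then, for $0<\varepsilon\le1$, there is an $\varepsilon$-optimal strategy graph of width at most $Crk(n/\varepsilon)^{d/2}$, where $C$ depends only on $S$ and $d$.*

The next lemma is the central one. Products, quotients, exponentials and logarithms of vectors are taken coordinatewise.

**Lemma 7** *Let $\mathcal L\subseteq\mathbb R^s$ be a subspace of dimension $d\ge1$, let $\beta\in\mathcal L$, and let $\Sigma$ be a covariance matrix with range $\mathcal L$. Let $V$ be a convex, Lipschitz, $C^2$ function on $(0,\infty)^s$ whose Hessian is positive definite at $e^x$ for almost every $x\in\mathcal L$. There are $c,\varepsilon_1>0$, depending only on these data, with the following property.*

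*Let $T\ge1$ and $\frac12\le\tau\le1$. Let $y_1,\dots,y_T$ be independent, let $\lambda_t$ be a function of $y_t$ with $\log\lambda_t\sim\mathcal N(\tau\beta/T,\tau\Sigma/T)$, and put $\Lambda=\lambda_1\cdots\lambda_T$. Let $q_0$ be constant, and let $q_t$ be a function of $(q_{t-1},y_t)$ with at most $m_t$ values. If $0<\varepsilon\le\varepsilon_1$ and*
$$E\,V(\Lambda)-E\,V\bigl(E[\Lambda\mid q_T]\bigr)\le\varepsilon,\tag{2}$$
*then $m_t\ge c\,(T/\varepsilon)^{d/2}$ for at least $T/8$ values of $t$.*

The third lemma turns the connectedness of the core into algebra. Given positive tables for the hidden nodes and a function $\varphi:\Omega_{\pi(v)}\to(0,1)$, put
$$p(\theta)=P[X_W=\theta],\qquad a(\theta)=E[\varphi(X_{\pi(v)})\mid X_W=\theta].$$
Introduce variables $z_{i,s}$ for $i\in W$ and $s\in\Omega_i$, and write $z^\theta=\prod_{i\in W}z_{i,\theta_i}$. For $\ell\in\mathbb R^{\Omega_W}$ define
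$$M_\ell(z)=\sum_\theta p(\theta)\ell(\theta)z^\theta,\qquad R_\ell(z)=\sum_\theta p(\theta)a(\theta)\ell(\theta)z^\theta .$$

**Lemma 8** *For every scheme with $d\ge1$ there are positive tables, a function $\varphi$ and a vector $\ell\in\exp\mathcal L$ such that $M_\ell$ and $R_\ell$ have no nonconstant common factor.*

The last lemma replaces Gaussian readings by finite ones.

**Lemma 9** *Let $y_1,\dots,y_T$ be independent standard Gaussian vectors, and let $\lambda_t=\exp(\gamma\cdot y_t/\sqrt T-|\gamma|^2/2T)$. For each $\eta>0$ there is a finite partition of $\mathbb R$, depending only on $\gamma$ and $\eta$, such that*
$$E\bigl(\lambda_1\cdots\lambda_t-E[\lambda_1\cdots\lambda_t\mid\hat y_1,\dots,\hat y_t]\bigr)^2\le\eta\qquad\text{for all }t\le T.$$
*Here $\hat y$ lists the cells that contain the coordinates of $y$. Every finer partition has the same property.*

**Theorem 10** *For every scheme of dimension $d$ there are $c,C,\varepsilon_0>0$ such that the following hold for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

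*(i) Every $n$-stage instance has an $\varepsilon$-optimal strategy graph of width at most $C(n/\varepsilon)^{d/2}$.*

*(ii) There is an $n$-stage instance in which every $\varepsilon$-optimal strategy graph has $|Q_t|\ge c(n/\varepsilon)^{d/2}$ for at least $n/16$ values of $t$. In this instance only $v_n$ is nonzero, and the state spaces depend on $\varepsilon$ but not on $n$.*

*In particular, the worst-case width is $\Theta((n/\varepsilon)^{d/2})$ and the worst-case size is $\Theta(n(n/\varepsilon)^{d/2})$.*

PROOF. (i) The hidden nodes deleted in Definition 5 can be summed out. Represent each sensor outside the core as a function of its parents and of independent noise. This noise and the remaining hidden nodes outside the core are independent of all the randomness in the core. Fixing them turns any strategy into one that reads only core sensors, and some way of fixing them does not lower the expected utility. We may therefore assume that the scheme is its core.

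Now $(\emptyset,H)$ is an interface at every stage. Given a history, the distribution of $X_H$ is proportional to the prior $p_H$ times a product of nonnegative functions of the $X_{\pi(j)}$. If $d=0$ there are no sensors, and this distribution is $p_H$. Otherwise it belongs to the closure $\mathcal B$ of the set of normalized vectors $p_He^x$, $x\in\mathcal L$.

This set is a smooth image of $\mathcal L$. It is also the image of the positive factors under a rational map. Hence $\mathcal B$ is semialgebraic of dimension at most $d$. By quantifier elimination, the number and degrees of its defining polynomials are bounded independently of $p_H$.

The Yomdin–Gromov lemma [6,12] states that a semialgebraic subset of a unit cube, of dimension at most $d$, is covered by $r$ charts of dimension $d$, where $r$ depends only on the ambient dimension and on the number and degrees of the defining polynomials. Lemma 6 now gives (i).

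(ii) The case $d=0$ is trivial, so let $d\ge1$. We first build an instance with continuous state spaces and then make it finite.

*The instance.* Choose the hidden tables and $\varphi$ by Lemma 8, and write $\theta=X_W$. The sensors outside the core are constant, the decisions $D_1,\dots,D_{n-1}$ have no effect, and $v_1=\dots=v_{n-1}=0$. Put $T=n-1$.

For a core sensor $j$, let $\mu_j(\theta)$ be the unit vector of $\mathbb R^{\Omega_{\pi(j)}}$ indexed by $\theta_{\pi(j)}$. At each stage $t\le T$ the sensor reports $(\mu_j(\theta)-\mu_j(\theta_0))/\sqrt T$ plus independent standard Gaussian noise. Let $y_t$ collect these reports, and put $\gamma_\theta=(\mu_j(\theta)-\mu_j(\theta_0))_j$. The likelihood ratio of $\theta$ to $\theta_0$ is
$$\lambda_t(\theta)=\exp\bigl(\gamma_\theta\cdot y_t/\sqrt T-|\gamma_\theta|^2/2T\bigr).\tag{3}$$
Expectations involving the $y_t$ will be taken under $\theta=\theta_0$. The map $y\mapsto(\gamma_\theta\cdot y)_\theta$ is onto $\mathcal L$, and $(|\gamma_\theta|^2)_\theta\in\mathcal L$. After the constant coordinate $\theta_0$ is dropped, the vectors $\lambda_t$ are as in Lemma 7, with $\tau=1$.

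At stage $n$, assign each $i\in W$ to a core sensor that has $i$ as a parent. That sensor reports a vector $(z_{i,s})_s\in\{1,2,3\}^{\Omega_i}$, drawn with probability $z_{i,\theta_i}/(2\cdot3^{|\Omega_i|})$, independently for different $i$. The joint report $z$ has probability $c_0z^\theta$ for a constant $c_0>0$. The last decision is a number $\delta\in[0,1]$, and
$$v_n=1-\bigl(\delta-\varphi(X_{\pi(v)})\bigr)^2 .$$

For positive $\ell$ with $\ell(\theta_0)=1$, define
$$V(\ell)=c_0\sum_z\max_{\delta\in[0,1]}\sum_\theta p(\theta)\ell(\theta)z^\theta\,E\bigl[1-(\delta-\varphi)^2\mid X_W=\theta\bigr].$$
If the last decision sees only $z$ and a statistic $q$ of $y_1,\dots,y_T$, then a change of measure shows that its best expected utility is
$$E\,V\bigl(E[\Lambda\mid q]\bigr).\tag{4}$$

*The curvature of $V$.* The function $V$ is a maximum of affine functions with bounded coefficients, so it is convex and Lipschitz. The best $\delta$ is $R_\ell(z)/M_\ell(z)$. Therefore $V$ is an affine function plus $c_0\sum_zR_\ell(z)^2/M_\ell(z)$. Its second derivative in a direction $w$, with $w(\theta_0)=0$, is
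$$2c_0\sum_z\frac{\bigl(R_w(z)M_\ell(z)-R_\ell(z)M_w(z)\bigr)^2}{M_\ell(z)^3}.\tag{5}$$

Take the $\ell$ of Lemma 8 and suppose that (5) vanishes. The polynomial $R_wM_\ell-R_\ell M_w$ has degree at most two in each variable and vanishes on a grid with three values per variable. Hence it is zero. By coprimality $M_\ell$ divides $M_w$, and by comparing degrees $M_w$ is a scalar multiple of $M_\ell$. Since $p>0$, the vector $w$ is a multiple of $\ell$. The coordinate $\theta_0$ then gives $w=0$.

The determinant of the Hessian at $e^x$ is thus a real analytic function of $x\in\mathcal L$ that is not identically zero. It is nonzero almost everywhere, so $V$ satisfies the hypotheses of Lemma 7.

*Finite state spaces.* Replace each $y_t$ by $\hat y_t$, using a partition that satisfies Lemma 9 for every $\gamma_\theta$. Restrict $\delta$ to a finite grid, which costs at most the square of its mesh. By (4) and the Lipschitz property, the partition and the grid can be chosen, independently of $n$, so that the optimal value is at least $E\,V(\Lambda)-\varepsilon$.

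In a strategy graph for this finite instance, $q_t$ is a function of $(q_{t-1},y_t)$ for $t\le T$, and the last decision is a function of $(q_T,z)$. By (4), its value is at most $E\,V(E[\Lambda\mid q_T])$. If it is $\varepsilon$-optimal, (2) holds with $2\varepsilon$ in place of $\varepsilon$. Lemma 7 and $T\ge n/2$ complete the proof. ∎

The next theorem allows hidden variables that evolve and that are affected by the decisions.

**Theorem 11** *For every $S\ge1$ there are $c,C,\varepsilon_0>0$ such that the following hold for all $k\ge1$, $n\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

*(i) Every diagram of type $(k,S)$ with $n$ decisions has an $\varepsilon$-optimal strategy graph of width at most $Ck(n/\varepsilon)^{(S-1)/2}$.*

*(ii) In some such diagram, with a single value node, every $\varepsilon$-optimal strategy graph has size at least $c\,nk(n/\varepsilon)^{(S-1)/2}$.*

PROOF. (i) The simplex on $S$ states is covered by the single chart $w\mapsto(w,1-\sum_iw_i)$, of dimension $S-1$. Apply Lemma 6.

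(ii) Let $o$ be a source, uniform on $k$ states and observed at stage 1. If $S=1$, make $o$ the only chance node and pay $1$ when $D_n$ guesses $X_o$. Every layer then needs at least $(1-\varepsilon)k$ states.

Let $S\ge2$. Take the scheme with one hidden node $\theta$ of $S$ states, which is a parent of $v$ and of one sensor. It has $d=S-1$. Let $\mathcal I$ be the instance constructed in Theorem 10(ii) for accuracy $18\varepsilon$. Add $o$, let $D_n$ also guess $X_o$, and let the utility be the average of $v_n$ and the indicator of a correct guess. This diagram has type $(k,S)$.

Consider an $\varepsilon$-optimal strategy graph of size $\sigma$. It guesses wrongly with probability at most $2\varepsilon$, and it loses at most $2\varepsilon$ on $v_n$. Give a state $q\in Q_t$ the label $b\in\Omega_o$ if, for some value of $\theta$, a run started at $q$ ends with the guess $b$ with probability greater than $1/2$. Each state has at most $S$ labels.

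Conditionally on $\theta$ and on the run so far, a state without the label $X_o$ leads to a wrong guess with probability at least $1/2$. By considering the first such state, the probability of ever visiting one is at most $4\varepsilon$.

For each $b$, form a strategy graph for $\mathcal I$ by fixing $X_o=b$ and replacing the states without the label $b$ by one absorbing state per layer. On average over $b$, its loss is at most $6\varepsilon$ and its size is at most $S\sigma/k+n$. By Markov's inequality, some $b$ gives loss at most $18\varepsilon$ and size at most $3(S\sigma/k+n)$. Theorem 10 yields
$$3(S\sigma/k+n)\ge c'n\,(n/18\varepsilon)^{(S-1)/2}.$$
For $\varepsilon_0$ small the right side is at least $6n$, and the claim follows. ∎

**Corollary 12** *Fix $S\ge2$. Consider the time-homogeneous POMDPs with $S$ states, arbitrary finite action and observation sets, horizon $n\ge2$ and rewards in $[0,1/n]$. For $\varepsilon\le\varepsilon_0(S)$, the worst-case size of the smallest $\varepsilon$-optimal strategy graph is $\Theta(n(n/\varepsilon)^{(S-1)/2})$, with constants depending on $S$.*

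PROOF. The upper bound is Theorem 11(i). For the lower bound, let the state $\theta$ be uniform and never change. Let $\gamma_{\theta_0}=0$, and let the other $\gamma_\theta$ be the unit vectors of $\mathbb R^{S-1}$. Each observation is $\gamma_\theta/\sqrt n$ plus standard Gaussian noise. Each decision is a probability vector $\delta$ and earns $(1-\frac12|\delta-1_\theta|^2)/n$, where $1_\theta$ is the point mass at $\theta$.

As in (4), the best expected reward at stage $t$ based on $q_t$ is $\frac1nE\,V(E[\Lambda_t\mid q_t])$, where $\Lambda_t=\lambda_1\cdots\lambda_t$ and
$$V(\ell)=\frac1{2S}\Bigl(\sum_\theta\ell(\theta)+\frac{\sum_\theta\ell(\theta)^2}{\sum_\theta\ell(\theta)}\Bigr),\qquad\ell(\theta_0)=1 .$$
This function is convex and Lipschitz. By the computation in (5), its second derivative vanishes only in directions proportional to $\ell$. With $\ell(\theta_0)$ fixed, its Hessian is therefore positive definite everywhere.

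Use Lemma 9 and a grid for $\delta$ to make the model finite, with optimal value at least $\frac1n\sum_tE\,V(\Lambda_t)-\varepsilon$. For an $\varepsilon$-optimal strategy graph, the nonnegative gaps $E\,V(\Lambda_t)-E\,V(E[\Lambda_t\mid q_t])$ have average at most $2\varepsilon$. Some $T\ge n/2$ therefore has a gap of at most $4\varepsilon$. Apply Lemma 7 with $\tau=T/n$. ∎

## 5 Example

Take binary hidden nodes $A,B,C,E,F,L$, with arcs $A\to B$, $E\to L$ and $F\to L$. Let $\pi(v)=\{A\}$, and let three sensors have parents $\{B,C\}$, $\{C,E\}$ and $\{F\}$.

Node $L$ is barren and is deleted. This disconnects $F$ and its sensor from $v$, so they are outside the core. The readings of the first two sensors survive the criterion of [10], which leaves at least $2n$ parents at $D_n$.

Once the third sensor is dropped, $(\emptyset,\{B,C,E\})$ is an interface with eight hidden states. Theorem 11 gives width $O((n/\varepsilon)^{7/2})$. Definition 5 is more precise:
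$$\Delta=\bigl\{\{B\},\{C\},\{E\},\{B,C\},\{C,E\}\bigr\},\qquad d=5 .$$
The worst-case width is therefore $\Theta((n/\varepsilon)^{5/2})$. Node $A$ does not appear in the count, although it is the only hidden parent of the utility. A further sensor with parents $\{B,E\}$ raises $d$ to $6$, and one with parents $\{B,C,E\}$ raises it to $7$.

The difference between the two theorems can be large. Let $m\ge2$ binary hidden nodes all be parents of $v$, with one sensor on each consecutive pair. The interface $(\emptyset,H)$ has $2^m$ states, whereas $d=2m-1$.

## 6 Comments

For a scheme, d-separation decides which sensors matter, and formula (1) says how much of their readings must be kept. In the worst case, each of the $d$ interaction parameters costs $\frac12\log_2(n/\varepsilon)$ bits. Doubling the horizon thus has the same effect on the order of the memory as halving the tolerated loss.

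A particular diagram may need far less than the worst case. The hard instances use many weak readings, and their state spaces grow as $\varepsilon$ decreases. We have not estimated the constants, which may be large. The theorems count memory states and make no claim about the time needed to find the strategy. The stage index is not counted as memory, since every decision of an ID has its own function.

For hidden variables that evolve, Theorem 11 is sharp over the whole class of diagrams of a given type. A formula for each individual graph, like (1), remains open in that case.

## 7 Appendix

**Proof of Lemma 6.** We first show how to prune. Let $\psi$ be a chart, let $\mathcal A\subset[0,1]^{\Omega_{H_t}}$ be finite and nonempty, and let $0<\eta\le1$. We claim that a subset of at most $C\eta^{-d/2}$ elements attains $\max_{\alpha\in\mathcal A}\alpha\cdot\psi(w)$ within $\eta$, for every $w$. The argument is that of [5,9].

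The functions $h_\alpha(w)=\alpha\cdot\psi(w)+Sd|w|^2/2$ are convex and have uniformly bounded gradients. For each $w$, choose a maximizer $\alpha(w)$ and put $u(w)=\nabla h_{\alpha(w)}(w)$. Convexity and $h_{\alpha(w)}(w')\le h_{\alpha(w')}(w')$ give
$$h_{\alpha(w)}(w)-h_{\alpha(w')}(w)\le(u(w)-u(w'))\cdot(w-w')\le\tfrac14\bigl|w+u(w)-w'-u(w')\bigr|^2 .$$
Cover the bounded range of $w+u(w)$ by $C\eta^{-d/2}$ cells of diameter at most $2\sqrt\eta$. Keeping one $\alpha(w')$ for each occupied cell proves the claim.

A *plan* at stage $t$ is a value of $D_t$ together with, if $t<n$, a plan at stage $t+1$ for each state of $O_{t+1}$. Let $U(x,\gamma)$ be the expected utility of following the plan $\gamma$ after the history $x$, and let $b_x=P^\circ[X_{H_t}\mid x]$. Then
$$U(x,\gamma)=U_0(x)+\alpha_\gamma(x_{K_t})\cdot b_x,\qquad\alpha_\gamma(x_{K_t})\in[0,1]^{\Omega_{H_t}},\tag{6}$$
where $U_0$ is the contribution of the value nodes outside $F_t$.

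To see this, let $I_\gamma$ be $\prod_{i\ge t}|\Omega_{D_i}|$ times the indicator that $D_t,\dots,D_n$ agree with $\gamma$. Following $\gamma$ amounts to multiplying $P^\circ$ by $I_\gamma$, which is a function of $X_{F_t}$. Let $U_1$ be the sum of the value nodes in $F_t$. By Definition 4, $E^\circ[I_\gamma U_1\mid x,X_{H_t}]$ depends on $x$ only through $x_{K_t}$. It lies in $[0,1]$, because the conditioning nodes do not descend from $D_t$ and hence $E^\circ[I_\gamma\mid x,X_{H_t}]=1$. This proves (6).

Put $\eta=\varepsilon/n$ and work backwards. Let $\Gamma_t$ be the set of plans at stage $t$ whose continuations all lie in $Q_{t+1}$, with no restriction when $t=n$. Apply the claim to $\{\alpha_\gamma(x_{K_t}):\gamma\in\Gamma_t\}$, for each state of $K_t$ and each chart. Let $Q_t\subseteq\Gamma_t$ contain one plan for each retained vector. Then $|Q_t|\le Crk\eta^{-d/2}$, and for every history $x$,
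$$\max_{\gamma\in Q_t}U(x,\gamma)\ge\max_{\gamma\in\Gamma_t}U(x,\gamma)-\eta .$$

By backward induction, the left side is within $(n-t+1)\eta$ of the optimum at $x$. For the induction step, keep the first decision of an optimal plan and, after each next history, use the best continuation in $Q_{t+1}$.

Finally, let $g_1$ select the best plan in $Q_1$, let $f_t$ return the first decision of a plan, and let $g_{t+1}$ return its continuation. This strategy graph loses at most $n\eta=\varepsilon$. ∎

Lemma 7 depends on the following fact: a Gaussian random walk cannot be confined to a small set by corrections that are nearly centered and have small total energy.

**Lemma 13** *For each $d\ge1$ there is $a\in(0,1)$ with the following property. Let $\zeta_0=0,\zeta_1,\dots,\zeta_T$ be random vectors in $\mathbb R^d$, where $\zeta_t$ takes at most $m_t$ values. Let $\xi_t\sim\mathcal N(0,I/T)$ be independent of $\zeta_{t-1}$, and put $e_t=\zeta_{t-1}+\xi_t-\zeta_t$. If*
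$$\sum_{t=1}^T\Bigl(E|e_t|^2+E\bigl|E[e_t\mid\zeta_t]\bigr|\Bigr)\le a,\tag{7}$$
*then $P[\,|e_t|\ge a\,m_t^{-1/d}\,]\ge a$ for at least $T/4$ values of $t$.*

**Proof of Lemma 13.** Let $\Phi_s$ be the density of $\mathcal N(0,sI)$. Give $\mathbb Z\times\mathbb R^d$ the product $\nu$ of counting measure and Lebesgue measure. In this proof, constants $C$ depend only on $d$.

*Step 1: a weak-type estimate.* For $1\le i,l\le d$, define
$$\mathcal Sf(k,\cdot)=\sum_{j\ge1}\partial_i\partial_l\Phi_j*f(k-j,\cdot).$$
We claim that
$$\nu\{|\mathcal Sf|>b\}\le C\|f\|_1/b\qquad\text{for all }b>0.\tag{8}$$

We use the Calderón–Zygmund theorem for a doubling metric measure space [7, Chapter III]. In the translation-invariant case, it gives (8) for any operator that is bounded on $L^2$ and whose kernel $K$ satisfies
$$\sup_{w\ne0}\int_{\|z\|\ge2\|w\|}|K(z-w)-K(z)|\,d\nu(z)<\infty .\tag{9}$$
Take the metric given by $\|(j,x)\|=|j|^{1/2}+|x|$. A ball of radius $r$ has measure comparable to $r^d\max(1,r^2)$, so $\nu$ is doubling.

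After a Fourier transform in $x$, the operator $\mathcal S$ is a convolution in $k$ with a sequence of $\ell^1$ norm at most
$$|\omega|^2\sum_{j\ge1}e^{-j|\omega|^2/2}\le2 .$$
Hence $\mathcal S$ is bounded on $L^2$.

Its kernel is the restriction to integer $s$ of the function $K(s,x)$ that equals $\partial_i\partial_l\Phi_s(x)$ for $s>0$ and $0$ for $s\le0$. This function is smooth away from the origin, and $K(r^2s,rx)=r^{-d-2}K(s,x)$. The mean value theorem therefore gives
$$|K(z-w)-K(z)|\le C\|w\|\,\|z\|^{-d-3}\qquad\text{when }\|z\|\ge2\|w\| .$$
If $\|w\|\ge1$, summing over dyadic shells bounds the integral in (9). If $\|w\|<1$, the time coordinate of $w$ is zero, and the integrand vanishes unless the time coordinate of $z$ is at least $1$. Then only $\|z\|\ge1$ contributes, and the same summation applies. This proves (8).

*Step 2: comparison with the free walk.* Let $\rho_k(x)=E\,\Phi_{1/T}(x-\zeta_{k-1})$ be the density of $\zeta_{k-1}+\xi_k$. Since $\zeta_t+e_t=\zeta_{t-1}+\xi_t$, we have $E\,\Phi_s(x-\zeta_t-e_t)=E\,\Phi_{s+1/T}(x-\zeta_{t-1})$. Telescoping gives
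$$\Phi_{k/T}(x)-\rho_k(x)=\sum_{t=1}^{k-1}E\bigl[\Phi_{(k-t)/T}(x-\zeta_t-e_t)-\Phi_{(k-t)/T}(x-\zeta_t)\bigr].$$
By Taylor's formula the right side is $A_1(k,x)+A_2(k,x)$, where
$$A_1(k,x)=-\sum_{t<k}E\bigl[E[e_t\mid\zeta_t]\cdot\nabla\Phi_{(k-t)/T}(x-\zeta_t)\bigr],$$
$$A_2(k,\cdot)=\sum_{i,l}\sum_{t<k}\partial_i\partial_l\Phi_{(k-t)/T}*\sigma_t^{il},$$
and $\sigma_t^{il}$ is the signed measure
$$\sigma_t^{il}(Y)=\int_0^1(1-s)\,E\bigl[e_{t,i}\,e_{t,l}\,1[\zeta_t+se_t\in Y]\bigr]\,ds .$$

The total variation of $\sigma_t^{il}$ is at most $E|e_t|^2$. The measure has a density. Indeed, $\zeta_t$ takes finitely many values and $\zeta_{t-1}+\xi_t$ has a density, so $\zeta_t+se_t=(1-s)\zeta_t+s(\zeta_{t-1}+\xi_t)$ has a density for $s>0$.

From now on, restrict $k$ to $1,\dots,T$. We have $\|\nabla\Phi_s\|_1\le Cs^{-1/2}$ and $\sum_{j\le T}(j/T)^{-1/2}\le2T$. Thus (7) gives $\|A_1\|_1\le CTa$.

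For $A_2$, put $f(t,x)=T^{-d/2}\sigma_t^{il}(x/\sqrt T)$ for $1\le t\le T$, and $f=0$ at other times. Then $\|f\|_1\le a$, and the $(i,l)$ term of $A_2(k,x)$ equals $T^{d/2+1}\mathcal Sf(k,\sqrt T\,x)$. By (8), this term exceeds $b$ in absolute value on a set of measure at most $CTa/b$. Together with Markov's inequality for $A_1$, this yields
$$\nu\bigl\{(k,x):1\le k\le T,\ |\rho_k(x)-\Phi_{k/T}(x)|>b\bigr\}\le CTa/b .\tag{10}$$

*Step 3: counting.* Fix $b>0$ such that $\Phi_s\ge2b$ on $[0,1]^d$ for $\frac12\le s\le1$. Choose $a\le\min(1/8,b/4)$ so small that the bound in (10) is at most $T/8$. Then at most $T/4$ indices $k$ have an exceptional set of volume greater than $1/2$. There are at least $T/2$ indices with $T/2\le k\le T$. For at least $T/4$ of them, therefore, $\rho_k\ge b$ on a set of volume at least $1/2$.

For such a $k$, the balls of radius $m_k^{-1/d}/8$ around the values of $\zeta_k$ have total volume at most $1/4$. With probability at least $b/4$, the vector $\zeta_{k-1}+\xi_k$ lies outside all of them. On this event $|e_k|\ge m_k^{-1/d}/8$. ∎

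**Proof of Lemma 7.** All constants below are independent of $T$, $\tau$, $\varepsilon$ and the $q_t$. For a convex function $f$ write
$$B_f(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y)\ge0 .$$

*Step 1: curvature.* The laws $\mathcal N(\tau\beta,\tau\Sigma)$ of $\log\Lambda$ have densities on $\mathcal L$ that are bounded by one function with Gaussian tails. Hence each positive or negative moment of the coordinates of $\Lambda$ is bounded uniformly in $\tau$.

Let $\mathcal P$ be the open set where the Hessian of $V$ is positive definite. By the same domination, compact sets $\mathcal K\subset\mathcal P$ can be chosen with $P[\Lambda\notin\mathcal K]$ as small as desired, uniformly in $\tau$. Given $\mathcal K$, choose $r_0\in(0,1)$ so that its closed $2r_0$-neighborhood lies in $\mathcal P$. We have
$$B_V(x,y)=\int_0^1u\,(y-x)^{\mathsf T}\,\nabla^2V(x+u(y-x))\,(y-x)\,du ,$$
with a nonnegative integrand. On that neighborhood the Hessian is uniformly positive definite and the logarithm is Lipschitz. So there is $\kappa>0$ such that, for all $x$ within $r_0$ of $\mathcal K$ and all $y\in(0,\infty)^s$,
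$$B_V(x,y)\ge\kappa\min(1,|x-y|^2),\qquad B_V(x,y)\ge\kappa\min(1,|\log(x/y)|^2).\tag{11}$$

*Step 2: the losses add up.* Put $L_t=E[\lambda_1\cdots\lambda_t\mid q_t]$, with $L_0=1$, and
$$Z_t=L_t\,\lambda_{t+1}\cdots\lambda_T=E[\Lambda\mid q_t,y_{t+1},\dots,y_T].$$
Then $Z_0=\Lambda$ and $Z_T=E[\Lambda\mid q_T]$. The conditioning $\sigma$-fields decrease with $t$. By Jensen's inequality, each moment of the coordinates of $Z_t$ and $1/Z_t$ is uniformly bounded.

Let $\Psi(x)=\sum_i(x_i^2+1/x_i)$. For $f=V$ or $f=\Psi$, the linear terms below have mean zero, so
$$Ef(\Lambda)-Ef(Z_T)=E\,B_f(\Lambda,Z_T)=\sum_{t=1}^TE\,B_f(Z_{t-1},Z_t).\tag{12}$$
For $f=V$ this quantity is at most $\varepsilon$.

*Step 3: a global bound.* We claim that for any $\eta>0$, a sufficiently small $\varepsilon_1$ ensures
$$E\,B_\Psi(\Lambda,Z_T)\le\eta .\tag{13}$$
Take $\mathcal K$ as in Step 1 and $0<r\le r_0$. On the event that $\Lambda\in\mathcal K$ and $|\Lambda-Z_T|\le r$, we have $B_\Psi(\Lambda,Z_T)\le C_{\mathcal K}r^2$. By (11), the complement of this event has probability at most $P[\Lambda\notin\mathcal K]+\varepsilon/(\kappa r^2)$. The second moment of $B_\Psi(\Lambda,Z_T)$ is uniformly bounded, so the Cauchy–Schwarz inequality gives
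$$E\,B_\Psi(\Lambda,Z_T)\le C_{\mathcal K}r^2+C\bigl(P[\Lambda\notin\mathcal K]+\varepsilon/(\kappa r^2)\bigr)^{1/2}.$$
Choosing first $\mathcal K$, then $r$, then $\varepsilon_1$ proves (13).

Since $B_\Psi(x,y)\ge|x-y|^2$ and the $\sigma$-fields decrease, it follows that
$$E|\Lambda-Z_t|^2\le\eta\qquad\text{for all }t.\tag{14}$$

*Step 4: the walk.* For positive numbers $x,y$ and $u=x/y$, one coordinate of $B_\Psi$ contributes
$$y^2(u-1)^2+\frac{(u-1)^2}{uy}\ \ge\ \frac{(u-1)^2}{u^{2/3}}\ \ge\ c\bigl(\log^2u+u-1-\log u\bigr).\tag{15}$$
The first inequality is $A+B\ge A^{1/3}B^{2/3}$. The second follows by comparing the two sides as $u$ tends to $0$, $1$ and $\infty$.

Put $u_t=Z_{t-1}/Z_t=L_{t-1}\lambda_t/L_t$. Since $q_t$ is a function of $(q_{t-1},y_t)$, we have $E[u_t\mid q_t]=1$. Therefore
$$E[\log u_t\mid q_t]=-E[u_t-1-\log u_t\mid q_t].$$
Now (12), (13) and (15) give
$$\sum_t\Bigl(E|\log u_t|^2+E\bigl|E[\log u_t\mid q_t]\bigr|\Bigr)\le C\eta .\tag{16}$$

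Choose a linear map $\Pi:\mathbb R^s\to\mathbb R^d$, with norm bounded uniformly in $\tau$, such that $\Pi(\tau\Sigma)\Pi^{\mathsf T}=I$. Define
$$\zeta_t=\Pi(\log L_t-t\tau\beta/T),\qquad\xi_t=\Pi(\log\lambda_t-\tau\beta/T).$$
Then $\zeta_0=0$, and $\zeta_t$ is a function of $q_t$. The vector $\xi_t$ has law $\mathcal N(0,I/T)$ and is independent of $\zeta_{t-1}$. Also $e_t=\Pi\log u_t$. For small $\eta$, (16) implies (7). By Lemma 13, there is a set $\mathcal T$ of at least $T/4$ indices such that
$$P\bigl[\,|\log u_t|\ge c\,m_t^{-1/d}\,\bigr]\ge a\qquad\text{for }t\in\mathcal T.\tag{17}$$

*Step 5: conclusion.* The constant $a$ depends only on $d$. Fix a new compact set $\mathcal K\subset\mathcal P$ with $P[\Lambda\notin\mathcal K]\le a/4$, and let $r_0,\kappa$ be its constants from Step 1. Fix $\eta$ small enough for Step 4 and such that $\eta/r_0^2\le a/4$. Then fix $\varepsilon_1$ by Step 3.

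By (14), $Z_{t-1}$ is within $r_0$ of $\mathcal K$ except with probability at most $a/2$. Combining this with (17) and (11), we obtain
$$E\,B_V(Z_{t-1},Z_t)\ge c_1m_t^{-2/d}\qquad\text{for }t\in\mathcal T.$$
By (12), these terms add up to at most $\varepsilon$. Hence at most $T/8$ of them exceed $8\varepsilon/T$. The remaining indices, at least $T/8$ in number, satisfy $m_t\ge(c_1T/8\varepsilon)^{d/2}$. ∎

**Proof of Lemma 8.** Treat $v$ as a binary chance node with $P[X_v=1\mid X_{\pi(v)}]=\varphi(X_{\pi(v)})$. Give each core sensor $j$ a factor $\ell_j:\Omega_{\pi(j)}\to[1,2]$, and put
$$w(\theta,b)=P[X_W=\theta,\ X_v=b]\,\prod_j\ell_j(\theta_{\pi(j)}).$$
Let $\ell\in\exp\mathcal L$ be the product of the factors, normalized at $\theta_0$. Say that a nonempty set $A\subseteq W$ *splits* if $X_A$ is independent of $(X_{W\setminus A},X_v)$ under the distribution proportional to $w$.

Both $M_\ell$ and $R_\ell$ are homogeneous of degree one in each block $(z_{i,s})_s$. Their factors are therefore homogeneous in each block. A nonconstant common factor has degree one in the blocks of some nonempty set $A$ and does not involve the others, and its two cofactors involve only the other blocks. Comparing coefficients shows that $A$ splits. It thus suffices to find positive tables, $0<\varphi<1$ and factors for which no set splits.

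The parameters range over a product of simplices and intervals. That $A$ splits is expressed by the vanishing of the $2\times2$ minors of a matrix whose entries are polynomials in the parameters. Finitely many polynomials that are not identically zero on this product are all nonzero at some point of its relative interior. So it is enough to find, separately for each $A$, parameters for which $A$ does not split. Boundary values are allowed.

Suppose first that a core sensor $j$ has parents $i\in A$ and $i'\in W\setminus A$. Take uniform tables and $\varphi=1/2$. Let $\ell_j=1+1[\theta_i=\theta_{0,i},\ \theta_{i'}=\theta_{0,i'}]$, and let the other factors be $1$. Then $X_i$ and $X_{i'}$ are dependent.

Otherwise, put $B=(W\setminus A)\cup\{v\}$, and count each node among its own ancestors. Every hidden node of the core is an ancestor of $A$ or of $B$. If the two sets of ancestors were disjoint, we could attach each core sensor to the set containing its parents. This would divide the core into two nonempty parts with no arc between them, which is impossible.

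Hence some hidden node $h$ has directed paths, possibly of length zero, to a node $i\in A$ and a node $i'\in B$. Replacing $h$ by the last common node of the paths, we may assume that they meet only at $h$. Label two states of each hidden node $0$ and $1$. Let $X_h$ be uniform on these two states, let every later node of the paths copy its predecessor, and set all factors to $1$. Then $X_i=X_{i'}$ is not constant, so $A$ does not split. ∎

**Proof of Lemma 9.** A direct computation gives
$$E\bigl(\sqrt T(\lambda_1-1)-\gamma\cdot y_1\bigr)^2=T\bigl(e^{|\gamma|^2/T}-1\bigr)-|\gamma|^2,$$
which tends to $0$ as $T\to\infty$. The functions $\sqrt T(\lambda_1-1)$, $T\ge1$, therefore form a relatively compact subset of $L^2$.

Take increasingly fine finite partitions that generate the Borel sets of $\mathbb R$. The corresponding conditional expectations converge to the identity, uniformly on compact subsets of $L^2$. Hence one partition gives
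$$E(\lambda_1-\hat\lambda_1)^2\le\eta\,e^{-|\gamma|^2}/T\qquad\text{for all }T,$$
where $\hat\lambda_t=E[\lambda_t\mid\hat y_t]$. By independence, the error in the statement equals
$$(E\lambda_1^2)^t-(E\hat\lambda_1^2)^t\le t\,(E\lambda_1^2)^{t-1}\,E(\lambda_1-\hat\lambda_1)^2\le\eta ,$$
because $E\lambda_1^2=e^{|\gamma|^2/T}$. Refining the partition cannot increase this error. ∎
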